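\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[letterpaper, margin=2.4cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Counting Nash Equilibria of Scalar Linear-Quadratic Jump-Diffusion Games: Noise Rank and Certified Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many different Nash equilibria can pass a local convergence certificate for policy iteration in one linear-quadratic jump-diffusion game, and how many equilibria there can be altogether. We consider infinite-horizon games with a scalar state and \(N\ge2\) players with vector inputs, and we count nondegenerate stabilizing linear feedback equilibria. Without noise and cross weights, the classical bound is \(2^N-1\). We show that the general answer is governed by the rank \(r\) of the control-dependent noise. There are at most \(2^N\binom{N+r}{N}\) such equilibria. Some games have at least \(2^N\binom{r}{N}\), and some have at least \((2^N-1)\binom{N-1}{r}\). The upper bound is therefore asymptotically exact, including its constant, when either of \(N\) and \(r\) is fixed and the other tends to infinity. For \(r\ge2N-1\), one game can have \(\binom{r-N+1}{N}\) equilibria that each satisfy the invariant-ball certificate in a suitable norm, which is the optimal order \(r^N\) for fixed \(N\). As the number of jump types grows, the policy-iteration map on the players' values approximates any smooth positive map on a compact box of the positive orthant. In particular, two players facing one Brownian motion have at most twelve nondegenerate equilibria, whereas with Poisson jumps there is no bound, even if each player pays only for the state and its own input.
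\end{abstract}

\section{Introduction}
\label{sec:introduction}
When several agents control one stochastic system, an instrument that corrects the drift often also exposes the state to a random shock. The agents then interact through the risks they create as well as through the mean dynamics. Equilibria of such games are computed by iterative methods whose guarantees are usually local. A local guarantee identifies one equilibrium near the initial policy, and its meaning depends on how many other equilibria could have received the same guarantee. It is natural to expect this number to be small when the state has one dimension and there are few players. We show that this expectation fails, and we determine the rate at which it fails.

Feedback Nash equilibria of linear-quadratic (LQ) games correspond to solutions of coupled Riccati equations~\cite{basar,sunyong}. For deterministic scalar games in which each player pays only for the state and its own input, Engwerda proved that there are at most three equilibria with two players~\cite{engwerda2} and at most \(2^N-1\) with \(N\) players~\cite{engwerdaN}. Possieri and Sassano~\cite{possieri} used algebraic geometry to compute all linear feedback equilibria of deterministic games. Scalar discrete-time and discounted games were analyzed by Salizzoni et al.~\cite{salizzoni} and Cavalagli et al.~\cite{cavalagli}, where the numbers \(3\) and \(2^N-1\) appear again. With a multidimensional state, a rotational symmetry can produce infinitely many equilibria~\cite{huang}. For finite games, McKelvey and McLennan~\cite{mckelvey} found the maximal number of regular totally mixed equilibria by matching an algebraic root bound with a real construction, and we follow this general plan. We know of no corresponding count for LQ games with control-dependent noise.

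Policy iteration for games with such noise has been studied recently. Handwerker et al.\ analyzed local convergence for sequential updates~\cite{handwerker1} and for coupled updates~\cite{handwerker2}. Wang, Li, Fan, Shen and Xu~\cite{wang} treated games driven by one Brownian motion and a Poisson random measure, with all inputs entering the jump amplitudes. Their algorithm updates all gains through one block linear system. They certify its convergence by a contraction condition on an invariant ball, which then contains exactly one equilibrium. Their result leaves open how many different equilibria of the same game can be certified, and whether the jumps affect that number.

Two obstacles arise in answering this. First, the equilibrium equations are rational in the players' values. Clearing denominators and applying B\'ezout's theorem gives a bound that is far too large. Second, a complex root of the Riccati equations need not be an equilibrium. To match an algebraic bound, nearly all roots must be made real and stabilizing, and this must be done with positive cost weights and a positive semidefinite noise covariance.

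We handle the first obstacle by keeping the closed-loop noise amplitudes as unknowns. The number of these unknowns is the rank \(r\) of the control-dependent noise. We handle the second by two different degenerations, one for many players and one for many jump types. Throughout, the state is scalar, \(N\ge2\), the input dimensions are unrestricted, and equilibria are stabilizing linear feedbacks. Our contributions are the following.
\begin{enumerate}
\item \textbf{An asymptotically exact count.} The largest possible number \(\nu(N,r)\) of nondegenerate equilibria satisfies
\begin{equation}
\label{eq:main}
\max\left\{2^N\binom rN,\ (2^N-1)\binom{N-1}{r}\right\}\le\nu(N,r)\le2^N\binom{N+r}{N}.
\end{equation}
Hence \(\nu(N,r)\sim(2r)^N/N!\) for fixed \(N\), and \(\nu(N,r)\sim2^NN^r/r!\) for fixed \(r\). The second lower bound needs no cross weights and reduces to Engwerda's number at \(r=0\). For almost all state weights, every equilibrium is nondegenerate.

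\item \textbf{The number of certifiable equilibria.} For \(r\ge2N-1\), there is a game in which \(\binom{r-N+1}{N}\) different equilibria satisfy the invariant-ball condition of~\cite{wang}, each in a suitable norm. By~\eqref{eq:main}, the order \(r^N\) is optimal for fixed \(N\).

\item \textbf{Realization of prescribed iteration maps.} If the noise rank is unrestricted, the maps that policy iteration induces on the players' values approximate every smooth positive map on a compact box of the positive orthant. In the games that we construct for this purpose, all iterates from a stabilizing profile are stabilizing.
\end{enumerate}

Section~\ref{sec:formulation} reduces the equilibrium conditions to a polynomial system. Section~\ref{sec:count} proves~\eqref{eq:main}, and Section~\ref{sec:pi} treats policy iteration. Section~\ref{sec:examples} gives two explicit examples, and Section~\ref{sec:conclusion} concludes.

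\paragraph{Notation.}
We write \([N]=\{1,\ldots,N\}\) and read player indices modulo \(N\). The Euclidean norm is \(|\cdot|\), the spectral radius is \(\rho(\cdot)\), the all-ones vector is \(\mathbf 1\), and \(Df\) is the Jacobian of \(f\). We put \(\binom nk=0\) for \(0\le n<k\). A solution of a square system of equations is \emph{nonsingular} if the Jacobian is invertible there. We repeatedly use the fact that a nonsingular solution \emph{persists}: after a sufficiently \(C^1\)-small perturbation of the system, there is a nearby solution with a nearby Jacobian. Affine functions on \(\R^d\) are in \emph{general position} if any \(k\le d\) of them vanish on an affine subspace of codimension \(k\), and no \(d+1\) of them have a common zero.

\section{Nash Equilibria for \texorpdfstring{\(N\)}{N}-Player Games with a Scalar State}
\label{sec:formulation}
In this section, we specialize the game of~\cite{wang} to a scalar state and write its equilibrium conditions in polynomial form. The state \(X(s)\in\R\) satisfies
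\begin{equation}
\label{eq:dynamics}
\begin{aligned}
\dd X(s)={}&\bigl[AX(s)+Bu(s)\bigr]\dd s+\bigl[CX(s)+Du(s)\bigr]\dd W(s)\\
&+\int_{\mathcal E}\bigl[E(e)X(s-)+F(e)u(s)\bigr]\widetilde N(\dd s,\dd e).
\end{aligned}
\end{equation}
Here \(u=(u_1,\ldots,u_N)\in\R^m\), with \(u_j\in\R^{m_j}\) and \(m=\sum_jm_j\). The Brownian motion \(W\) is one-dimensional. The compensated Poisson random measure \(\widetilde N\) is independent of \(W\) and has intensity \(\lambda(\dd e)\dd s\), and \(E,F\) are square integrable with respect to \(\lambda\). Player \(i\) minimizes
\[
J_i=\mathbb E\int_0^\infty\Bigl[N_iX(s)^2+\sum_{j=1}^Nu_j(s)^\top R_{ij}u_j(s)\Bigr]\dd s,
\]
where \(N_i>0\), \(R_{ii}\) is positive definite, and the \emph{cross weights} \(R_{ij}\), \(j\ne i\), are positive semidefinite. Put
\[
a=-2A-C^2-\int_{\mathcal E}E^2\,\dd\lambda,\qquad
b=-B^\top-CD^\top-\int_{\mathcal E}EF^\top\dd\lambda,\qquad
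\Sigma=D^\top D+\int_{\mathcal E}F^\top F\,\dd\lambda.
\]

\begin{definition}
The \emph{noise rank} of the game is the rank of \(\Sigma\).
\end{definition}

The noise rank is at most one without jumps, and at most \(k+1\) if \(\lambda\) is supported on \(k\) points. Under the feedback \(u(s)=KX(s-)\), with \(K=(K_1,\ldots,K_N)\in\R^m\), It\^o's formula gives \(\mathbb EX(s)^2=X(0)^2\exp(-\ell(K)s)\), where
\[
\ell(K)=a+2b^\top K-K^\top\Sigma K.
\]
The set of mean-square stabilizing profiles is thus \(\mathcal G=\{K:\ell(K)>0\}\). On this set \(J_i=\mathcal P_i(K)X(0)^2\), where
\[
\mathcal P_i(K)=\frac{W_i(K)}{\ell(K)},\qquad W_i(K)=N_i+\sum_{j=1}^NK_j^\top R_{ij}K_j.
\]
An \emph{equilibrium} is a profile \(K\in\mathcal G\) such that \(\mathcal P_i(K)\le\mathcal P_i(K_i',K_{-i})\) for every \(i\) and every \((K_i',K_{-i})\in\mathcal G\).

Given values \(p\in(0,\infty)^N\), the simultaneous improvement step of~\cite{wang} solves
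\begin{equation}
\label{eq:stationarity}
R_{ii}K_i=p_i[b-\Sigma K]_i,\qquad i\in[N],
\end{equation}
where \([\,\cdot\,]_i\) is the block of player \(i\). Its unique solution is
\[
\mathsf K(p)=\bigl(\diag(R_{11}/p_1,\ldots,R_{NN}/p_N)+\Sigma\bigr)^{-1}b.
\]
With \(\mathcal P=(\mathcal P_1,\ldots,\mathcal P_N)\), policy iteration acts on gains by \(\mathcal T=\mathsf K\circ\mathcal P\). It acts on values by the \emph{value map} \(\mathcal V=\mathcal P\circ\mathsf K\), which is defined wherever \(\mathsf K(p)\in\mathcal G\).

\begin{definition}
\label{def:certifiable}
An equilibrium \(K^*\) is \emph{nondegenerate} if \(1\) is not an eigenvalue of \(D\mathcal T(K^*)\). It is \emph{certifiable} if it lies in a ball satisfying~\cite[Assumption~2]{wang}. This means a closed ball \(\bar B\subset\mathcal G\), with center \(K^{(0)}\) and radius \(\delta>0\) in some norm \(\|\cdot\|_*\), such that for some \(q<1\),
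\[
\sup_{K\in\bar B}\|D\mathcal T(K)\|_*\le q,\qquad\|\mathcal T(K^{(0)})-K^{(0)}\|_*\le(1-q)\delta.
\]
We denote by \(\nu(N,r)\) and \(\nu_{\mathrm c}(N,r)\) the suprema of the numbers of nondegenerate and of certifiable equilibria, over all games with \(N\) players and noise rank at most \(r\).
\end{definition}

\begin{lemma}[Reduction to values]
\label{lem:values}
Define \(H_i(p)=p_i\ell(\mathsf K(p))-W_i(\mathsf K(p))\) on \((0,\infty)^N\). The map \(p\mapsto\mathsf K(p)\) is a bijection from the zeros of \(H\), which are the fixed points of \(\mathcal V\), onto the equilibria. The equilibrium \(\mathsf K(p)\) is nondegenerate if and only if \(DH(p)\) is invertible. It is certifiable if and only if \(\rho(D\mathcal V(p))<1\).
\end{lemma}
\begin{proof}
Let \(K\in\mathcal G\) and \(p=\mathcal P(K)\). The function \(W_i-p_i\ell\) is strictly convex in the \(i\)-th block, vanishes at \(K\), and is positive outside \(\mathcal G\). Hence player \(i\) has no profitable deviation exactly when \(K_i\) minimizes this function, which is condition~\eqref{eq:stationarity}. So the equilibria are the fixed points of \(\mathcal T\). The maps \(\mathcal P\) and \(\mathsf K\) are mutually inverse between these and the fixed points of \(\mathcal V\). Since \(W_i>0\), the equation \(H(p)=0\) forces \(\ell(\mathsf K(p))>0\), and it is therefore equivalent to \(\mathcal V(p)=p\).

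At a fixed point, \(DH=\ell\,(I-D\mathcal V)\). The matrices \(D\mathcal T=D\mathsf K\,D\mathcal P\) and \(D\mathcal V=D\mathcal P\,D\mathsf K\) have the same nonzero eigenvalues, which proves the claim on nondegeneracy. A certifiable equilibrium has \(\rho(D\mathcal T)\le q<1\). Conversely, if \(\rho(D\mathcal T(K^*))<1\), choose a norm with \(\|D\mathcal T(K^*)\|_*<1\) and take a small ball centered at \(K^*\).
\end{proof}

\begin{remark}
\label{rem:positive}
By the completion of squares in~\cite[Lemma~2]{wang}, these profiles are also equilibria against all admissible deviations. That paper takes the cross weights positive definite. Nondegenerate and certifiable equilibria persist when a small multiple of the identity is added to each cross weight, so this restriction changes neither \(\nu\) nor \(\nu_{\mathrm c}\).
\end{remark}

Suppose that the noise rank is at most \(r\), and write \(\Sigma=G^\top G\) with \(G=[G_1\ \cdots\ G_N]\in\R^{r\times m}\). For \(y\in\R^r\), define
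\begin{gather*}
q_{ij}(y)=(b_j+G_j^\top y)^\top R_{jj}^{-1}R_{ij}R_{jj}^{-1}(b_j+G_j^\top y),\qquad q_j=q_{jj},\\
L(p,y)=a+|y|^2+2\sum_{j=1}^Np_jq_j(y).
\end{gather*}

\begin{lemma}[Polynomial form]
\label{lem:polynomial}
For \(p\in(0,\infty)^N\), the equation
\begin{equation}
\label{eq:noise}
2y+\sum_{j=1}^Np_j\nabla q_j(y)=0
\end{equation}
has a unique solution \(y=y(p)\). At this solution, \(\ell(\mathsf K(p))=L(p,y)\) and \(W_i(\mathsf K(p))=N_i+\sum_jp_j^2q_{ij}(y)\). Nondegenerate equilibria correspond bijectively to the nonsingular solutions \((p,y)\in(0,\infty)^N\times\R^r\) of the system formed by~\eqref{eq:noise} and
\begin{equation}
\label{eq:value}
p_iL(p,y)=N_i+\sum_{j=1}^Np_j^2q_{ij}(y),\qquad i\in[N].
\end{equation}
\end{lemma}
\begin{proof}
Equation~\eqref{eq:noise} is affine in \(y\), with the positive definite coefficient matrix \(2I+2\sum_jp_jG_jR_{jj}^{-1}G_j^\top\). Put \(K_j=p_jR_{jj}^{-1}(b_j+G_j^\top y)\). Then~\eqref{eq:noise} reads \(y=-GK\), so \(K\) satisfies~\eqref{eq:stationarity} and equals \(\mathsf K(p)\). The formula for \(W_i\) follows. Also
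\[
\sum_jp_jq_j(y)=(b+G^\top y)^\top K=b^\top K-|y|^2,
\]
which gives \(L=a+2b^\top K-|y|^2=\ell(K)\). Eliminating \(y\) therefore turns~\eqref{eq:value} into \(H(p)=0\). The Schur complement of the invertible \(y\)-block in the full Jacobian is \(DH(p)\), and Lemma~\ref{lem:values} applies.
\end{proof}

The constructions in Sections~\ref{sec:count} and~\ref{sec:pi} use the \emph{standard plant}
\begin{equation}
\label{eq:standard}
\dd X=-\Bigl(\frac a2X+\sum_{j=1}^Nu_{j0}\Bigr)\dd s+\sum_{k=1}^r\Bigl(\sum_{j=1}^Nu_{jk}\Bigr)\widetilde N(\dd s,\{k\}),
\end{equation}
where \(u_j=(u_{j0},\ldots,u_{jr})\) and \(\lambda\) is the counting measure on \(\{1,\ldots,r\}\). It has noise rank \(r\). With \(G_j=[0\ \ I_r]\), we have \(b_j+G_j^\top y=w:=(1,y)\) for every \(j\). Consequently, by choosing the weights, \emph{we can make each \(q_j\) any positive definite quadratic form in \(w\), and each \(q_{ij}\) with \(i\ne j\) any positive semidefinite one}.

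Only second moments of the noise enter the equations. One of the Poisson processes in~\eqref{eq:standard} may therefore be replaced by \(W\). In a model with several independent Brownian motions, all of them could be replaced.

\section{The Number of Nash Equilibria}
\label{sec:count}
In this section, we prove the upper bound in~\eqref{eq:main} and then the two lower bounds.

\subsection{An upper bound in terms of the noise rank}
We use the multihomogeneous B\'ezout theorem~\cite{morgan} in the following form. Split \(n\) complex unknowns into groups of sizes \(n_1,\ldots,n_g\). Consider \(n\) polynomial equations, where equation \(i\) has degree at most \(d_{ik}\) in group \(k\). Then the number of isolated solutions is at most the coefficient of \(\alpha_1^{n_1}\cdots\alpha_g^{n_g}\) in \(\prod_i\sum_kd_{ik}\alpha_k\).

\begin{theorem}
\label{thm:upper}
Consider a game with noise rank at most \(r\). Then:
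\begin{enumerate}
\item[(i)] It has at most \(2^N\binom{N+r}{N}\) nondegenerate equilibria.
\item[(ii)] It has at most \(\prod_j(2m_j+1)\) nondegenerate equilibria.
\item[(iii)] With the other data fixed, all equilibria are nondegenerate for almost every \((N_1,\ldots,N_N)\).
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item[(i)] A nonsingular real solution of~\eqref{eq:noise}--\eqref{eq:value} is an isolated complex solution. In the groups \(p\) and \(y\), the \(r\) equations~\eqref{eq:noise} have degrees at most \((1,1)\), and the \(N\) equations~\eqref{eq:value} have degrees at most \((2,2)\). The coefficient of \(\alpha_1^N\alpha_2^r\) in \((\alpha_1+\alpha_2)^r(2\alpha_1+2\alpha_2)^N\) is \(2^N\binom{N+r}{N}\).

\item[(ii)] With \(t_i=1/p_i\), the equilibrium conditions are
\[
t_iR_{ii}K_i+[\Sigma K]_i=b_i,\qquad t_iW_i(K)=\ell(K),\qquad i\in[N].
\]
Eliminating \(K\), as we eliminated \(y\) in Lemma~\ref{lem:polynomial}, shows that nondegenerate equilibria give nonsingular solutions. Use the groups \(K,t_1,\ldots,t_N\). The coefficient of \(\alpha_0^m\alpha_1\cdots\alpha_N\) in \(\prod_j(\alpha_0+\alpha_j)^{m_j}(2\alpha_0+\alpha_j)\) is \(\prod_j(2m_j+1)\).

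\item[(iii)] The smooth map \(p\mapsto H(p)+(N_1,\ldots,N_N)\) does not depend on the state weights. By Sard's theorem, almost every \((N_1,\ldots,N_N)\) is a regular value of it.\qedhere
\end{enumerate}
\end{proof}

Thus, for fixed \(N\), a large number of nondegenerate equilibria requires both many noise channels and many inputs.

\subsection{Games with many players}
We start from the mechanism behind the number \(2^N-1\): when the state weights are small, any nonempty set of players can stabilize the system while the others do almost nothing. With noise, each such set gives a function of \(y\) whose critical points yield equilibria. We make this function close to the logarithm of a product of squared affine functions. Such a product has a critical point in each bounded region of its hyperplane arrangement, as in Varchenko~\cite{varchenko}. A regularization adds one for each bounded face of lower dimension.

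\begin{theorem}
\label{thm:players}
Let \(N\ge2\) and \(0\le r\le N\). For the standard plant with \(a=-1\), there are weights with \(R_{ij}=0\) for \(i\ne j\) such that the game has at least \((2^N-1)\binom{N-1}{r}\) nondegenerate equilibria. If \(r\ge1\), this number can be increased by \(\binom Nr\).
\end{theorem}
\begin{proof}
\textbf{Step 1: reduction to critical points.} Take \(N_i=\eta\) for all \(i\), and put \(s_i=p_iq_i(y)\). Since \(q_i>0\), the system~\eqref{eq:noise}--\eqref{eq:value} is equivalent to
\begin{equation}
\label{eq:s-system}
2y+\sum_js_j\nabla\log q_j(y)=0,\qquad s_i(L-s_i)=\eta\,q_i(y),\quad i\in[N],
\end{equation}
where \(L=|y|^2-1+2\sum_js_j\). This equivalence preserves nonsingularity.

First let \(\eta=0\). For a nonempty set \(I\subset[N]\) and \(|y|<1\), the second group of equations is solved by
\[
s_i=L=\frac{1-|y|^2}{2|I|-1}\quad(i\in I),\qquad s_i=0\quad(i\notin I).
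\]
Its Jacobian with respect to \(s\) has rows \(L(2\mathbf 1-e_i)^\top\) for \(i\in I\) and \(Le_i^\top\) for \(i\notin I\), where \(e_i\) is the \(i\)-th unit vector. The determinant is \(\pm(2|I|-1)L^N\ne0\). On substituting this solution, the first group becomes \(L\,\nabla\Psi_I(y)=0\), where
\begin{equation}
\label{eq:Psi}
\Psi_I(y)=\sum_{i\in I}\log q_i(y)-(2|I|-1)\log(1-|y|^2).
\end{equation}
Hence each critical point of \(\Psi_I\) in the open unit ball with invertible Hessian gives a nonsingular solution of~\eqref{eq:s-system} at \(\eta=0\). Different pairs \((I,y)\) give different solutions. Any finite number of them persist for small \(\eta>0\), still with \(L>0\). Then \(s_iL=s_i^2+\eta q_i>0\), so all \(p_i\) are positive. By Lemma~\ref{lem:polynomial}, we obtain distinct nondegenerate equilibria. For \(r=0\) there is one for each \(I\), which proves the claim. Assume from now on that \(r\ge1\).

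\medskip
\textbf{Step 2: critical points from bounded faces.} Choose affine functions \(\Lambda_1,\ldots,\Lambda_N\) on \(\R^r\) in general position, and set
\[
\Phi_I(x)=\sum_{i\in I}\log\bigl(\Lambda_i(x)^2+\eps^2\bigr).
\]
Let \(J\subsetneq I\), with \(k=|J|\le r\) and \(n=|I\setminus J|\ge1\). The subspace \(Z_J=\{x:\Lambda_j(x)=0,\ j\in J\}\) has dimension \(r-k\). The \(n\) hyperplanes indexed by \(I\setminus J\) are in general position in \(Z_J\), so they cut out \(\binom{n-1}{r-k}\) bounded open regions~\cite{buck}. For \(k=r\), the point \(Z_J\) counts as one region. In that case we also allow \(J=I\).

Choose affine coordinates \((u,v)\) on \(\R^r\) with \(u=(\Lambda_j)_{j\in J}\). On a bounded region of \(Z_J\), consider
\[
\phi(v)=\sum_{i\in I\setminus J}\log\Lambda_i(0,v)^2.
\]
This function tends to \(-\infty\) at the boundary of the region. Its Hessian is \(-2\sum_i\nabla_v\Lambda_i\nabla_v\Lambda_i^\top/\Lambda_i^2\), which is negative definite because the normals of a bounded region span the space. Hence \(\phi\) has a maximizer \(v^*\) in the region, with invertible Hessian. When \(k=r\), there is no variable \(v\) and nothing to check.

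Substitute \(u=\eps\xi\). Near \((\xi,v)=(0,v^*)\),
\[
\Phi_I(\eps\xi,v)-2k\log\eps\longrightarrow\sum_{j\in J}\log(1+\xi_j^2)+\phi(v)
\]
in \(C^2\) as \(\eps\to0\). The limit has a critical point at \((0,v^*)\) with invertible Hessian. So, for small \(\eps\), the function \(\Phi_I\) has a critical point with invertible Hessian that tends to the point \((u,v)=(0,v^*)\). For fixed \(I\), these limit points lie in different faces of the arrangement and are therefore distinct. Fix one \(\eps\) that works for all \(I\), \(J\) and all regions.

Now take
\[
q_i(y)=\Lambda_i(y/\delta)^2+\eps^2(1+|y|^2),
\]
which is a positive definite form in \(w=(1,y)\). As \(\delta\to0\), we have \(\Psi_I(\delta x)\to\Phi_I(x)\) in \(C^2\) on compact sets. For small \(\delta\), all the critical points just found thus give critical points of \(\Psi_I\) in the unit ball with invertible Hessian. Fix such a \(\delta\), and then choose \(\eta\) as in Step~1.

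\medskip
\textbf{Step 3: counting.} The number of equilibria obtained with \(J\ne I\) is
\[
\sum_{k=0}^r\binom Nk\sum_{n\ge1}\binom{N-k}{n}\binom{n-1}{r-k}.
\]
This is the coefficient of \(t^r\) in
\[
\sum_{k=0}^N\binom Nkt^k\,\frac{(2+t)^{N-k}-1}{1+t}
=\frac{(2+2t)^N-(1+t)^N}{1+t}=(2^N-1)(1+t)^{N-1},
\]
namely \((2^N-1)\binom{N-1}{r}\). The choices \(J=I\) with \(|I|=r\) add \(\binom Nr\) more.
\end{proof}

\subsection{Games with many jump types}
For large \(r\), we use the linear system~\eqref{eq:noise} to compute polynomials in the players' values. Computing polynomials by triangular linear systems is a standard device of algebraic complexity~\cite{valiant}. Our system is necessarily symmetric and positive definite, but a separation of scales makes it triangular in the limit.

\begin{definition}
A space of polynomials on \(\R^N\) is \emph{triangular of length \(r\)} if it is spanned by \(z_0,\ldots,z_r\), where
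\begin{equation}
\label{eq:triangular}
z_0=1,\qquad z_k(p)=\sum_{l<k}\beta_{kl}(p)z_l(p),\quad1\le k\le r,
\end{equation}
and the functions \(\beta_{kl}\) are affine.
\end{definition}

This property is preserved by affine changes of the variable \(p\).

\begin{lemma}[Realization]
\label{lem:realization}
Let \(N\ge2\) and \(N_1,\ldots,N_N>0\). Let each of \(Q_1,\ldots,Q_N\) be a sum of squares of elements of one triangular space of length \(r\), and put
\begin{equation}
\label{eq:target}
f_i(p)=N_i+p_{i+1}^2Q_i(p),\qquad i\in[N].
\end{equation}
For the standard plant with \(a=1\), there is a family of weights whose value maps are defined on all of \((0,\infty)^N\) and converge to \(f\), with all derivatives, on compact subsets.
\end{lemma}
\begin{proof}
Subtracting \(\sum_{l<k}\beta_{kl}(0)z_l\) from \(z_k\) is a unitriangular change of the spanning family. The new family again satisfies relations~\eqref{eq:triangular}, now with linear coefficients. So we may assume that \(\beta_{kl}(p)=\sum_j\beta_{klj}p_j\). Write \(Q_i=z^\top\Gamma_iz\), where \(z=(z_0,\ldots,z_r)\) and \(\Gamma_i\) is positive semidefinite.

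Let \(w=(w_0,\ldots,w_r)=(1,y)\) and \(\zeta_k=\eps^{-2k}w_k\). Choose the weights so that
\[
q_j=\eps\sum_{k=0}^rw_k^2-2\sum_{0\le l<k\le r}\eps^{2(k-l)}\beta_{klj}w_kw_l,\qquad q_{i,i+1}=\zeta^\top\Gamma_i\zeta,
\]
and all remaining \(q_{ij}\) vanish. For small \(\eps>0\) the forms \(q_j\) are positive definite, so this choice is allowed. After division by \(2\eps^{2k}\), component \(k\) of~\eqref{eq:noise} reads
\[
\Bigl(1+\eps\sum_jp_j\Bigr)\zeta_k-\sum_{l<k}\beta_{kl}(p)\zeta_l-\sum_{l>k}\eps^{4(l-k)}\beta_{lk}(p)\zeta_l=0,\qquad1\le k\le r,
\]
with \(\zeta_0=1\). The coefficients are polynomial in \((\eps,p)\). At \(\eps=0\), this is the unitriangular system~\eqref{eq:triangular}. By Cramer's rule, \(\zeta\to z(p)\) with all derivatives on compact sets.

In the same sense, \(y(p)\to0\), \(q_j(y(p))\to0\) and \(L(p,y(p))\to1\). Moreover, \(L\ge a=1\) on the whole orthant. By Lemma~\ref{lem:polynomial}, the value map is therefore defined everywhere, and
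\[
\mathcal V_i(p)=\frac{N_i+p_i^2q_i(y(p))+p_{i+1}^2\zeta^\top\Gamma_i\zeta}{L(p,y(p))}\longrightarrow f_i(p).\qedhere
\]
\end{proof}

We next find polynomials with many common real zeros in a short triangular space. The argument is a degeneration in the spirit of Viro's method; see~\cite{sturmfels}.

\begin{lemma}
\label{lem:zeros}
For \(r\ge N\), there are polynomials \(h_1,\ldots,h_N\) in a triangular space of length \(r\) such that \(h=(h_1,\ldots,h_N)\) has at least \(\binom rN\) nonsingular zeros in \(\R^N\).
\end{lemma}
\begin{proof}
Choose affine functions \(\beta_1,\ldots,\beta_r\) on \(\R^N\) in general position. The products \(z_k=\beta_1\cdots\beta_k\), \(0\le k\le r\), span a triangular space. Let \((c_{ik})\), with \(i\in[N]\) and \(0\le k\le r\), be a real matrix whose \(N\times N\) minors are all nonzero, such as a Vandermonde matrix. Set
\[
h_i=\sum_{k=0}^rc_{ik}\eps^{-k}z_k.
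\]
Select indices \(1\le l_1<\cdots<l_N\le r\), and put \(l_0=0\) and \(l_{N+1}=r+1\). Let \(x^*\) be the common zero of \(\beta_{l_1},\ldots,\beta_{l_N}\). Introduce coordinates \(\xi\) by
\[
\beta_{l_s}(x)=\eps^{\,l_{s+1}-l_s}\xi_s,\qquad s\in[N].
\]
Then \(x\) is polynomial in \((\eps,\xi)\) and equals \(x^*\) at \(\eps=0\). Let \(\gamma_k\) be the product of the unselected \(\beta_l\) with \(l\le k\). General position gives \(\gamma_k(x^*)\ne0\). For \(0\le s\le N\) and \(l_s\le k<l_{s+1}\),
\[
\eps^{\,l_1-1}\eps^{-k}z_k=\eps^{\,l_{s+1}-1-k}\,\gamma_k(x)\,\xi_1\cdots\xi_s.
\]
The exponent on the right is nonnegative, and it vanishes only for \(k=k_s:=l_{s+1}-1\). Thus \(\eps^{l_1-1}h_i\) is polynomial in \((\eps,\xi)\). At \(\eps=0\), the equations \(\eps^{l_1-1}h_i=0\) become
\[
\sum_{s=0}^Nc_{ik_s}\gamma_{k_s}(x^*)\,\pi_s=0,\quad i\in[N],\qquad\text{where }\pi_0=1,\quad\pi_s=\xi_1\cdots\xi_s.
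\]
By the condition on the minors, this linear system in \((\pi_1,\ldots,\pi_N)\) is nonsingular, and no entry of its solution is zero. The map \(\xi\mapsto(\pi_1,\ldots,\pi_N)\) is a diffeomorphism of \((\R\setminus\{0\})^N\). So the limiting system has a nonsingular real solution \(\xi\), which persists for small \(\eps>0\). It gives a nonsingular zero of \(h\) that tends to \(x^*\) as \(\eps\to0\). The \(\binom rN\) selections have distinct points \(x^*\), which completes the proof.
\end{proof}

\begin{theorem}
\label{thm:jumps}
Let \(r\ge N\ge2\). For the standard plant with \(a=1\), there are weights such that the game has at least \(2^N\binom rN\) nondegenerate equilibria.
\end{theorem}
\begin{proof}
Take \(h\) from Lemma~\ref{lem:zeros}, and translate the variable so that the \(\binom rN\) zeros lie in \((1,\infty)^N\). For \(\mu>0\), the map
\[
f_i(p)=1+\mu^{-2}p_{i+1}^2h_i(p)^2
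\]
has the form~\eqref{eq:target}. With \(\psi_i(p)=\sqrt{p_i-1}/p_{i+1}>0\), we have on \((1,\infty)^N\)
\begin{equation}
\label{eq:factor}
f_i(p)-p_i=\mu^{-2}p_{i+1}^2\bigl(h_i-\mu\psi_i\bigr)\bigl(h_i+\mu\psi_i\bigr).
\end{equation}
Fix one of the zeros of \(h\) and signs \(\sigma\in\{-1,1\}^N\). For small \(\mu\), the system \(h_i=\sigma_i\mu\psi_i\), \(i\in[N]\), has a nonsingular solution near that zero. At this solution exactly one of the last two factors in~\eqref{eq:factor} vanishes for each \(i\). It is therefore a nonsingular solution of \(f(p)=p\). Different zeros and different signs give different solutions, \(2^N\binom rN\) in total.

Fix such a \(\mu\). By Lemma~\ref{lem:realization}, all these solutions persist as nonsingular solutions of \(\mathcal V(p)=p\) for suitable weights. Lemma~\ref{lem:values} turns them into nondegenerate equilibria.
\end{proof}

Theorems~\ref{thm:upper}--\ref{thm:jumps} together prove~\eqref{eq:main}.

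\begin{corollary}[Asymptotically exact count]
\label{cor:asymptotic}
Let \(N\ge2\). If \(\max(N,r)\to\infty\) and \(\min(N,r)^2/\max(N,r)\to0\), then
\[
\nu(N,r)=(1-o(1))\,2^N\binom{N+r}{N}.
\]
\end{corollary}
\begin{proof}
For \(r\ge N\), Bernoulli's inequality gives
\[
\binom rN\Big/\binom{N+r}{N}=\prod_{k=1}^{N}\Bigl(1-\frac{N}{r+k}\Bigr)\ge1-\frac{N^2}{r+1}.
\]
For \(r<N\), it gives
\[
\binom{N-1}r\Big/\binom{N+r}{r}=\prod_{k=1}^{r}\Bigl(1-\frac{r+1}{N+k}\Bigr)\ge1-\frac{r(r+1)}{N+1}.
\]
Substitute these estimates into~\eqref{eq:main}.
\end{proof}

\begin{remark}
A game~\eqref{eq:dynamics} without jumps has noise rank at most one. For such games, Theorems~\ref{thm:upper} and~\ref{thm:players} place the maximal number of nondegenerate equilibria between \((N-1)2^N+1\) and \((N+1)2^N\). A single control-dependent Brownian term thus multiplies the classical maximum by about \(N\).
\end{remark}

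\section{Certifiable Equilibria and Policy Iteration}
\label{sec:pi}
In this section, we construct many equilibria that attract policy iteration. The proof of Theorem~\ref{thm:jumps} does not provide them, because its value map has large derivatives at the fixed points. We instead make the value map close to an Euler step of a vector field with many sinks. We need the following result of Fisher and Fuller~\cite{fisher}, and we include its short proof.

\begin{lemma}
\label{lem:fisher}
If all leading principal minors of \(M\in\R^{N\times N}\) are positive, then \(\diag(t,t^2,\ldots,t^N)M\) has \(N\) distinct positive eigenvalues for all small \(t>0\).
\end{lemma}
\begin{proof}
Let \(d_1,\ldots,d_N\) be the minors, and put \(d_0=1\). The characteristic polynomial, in the variable \(\tau\), is
\[
\sum_{j=0}^N(-1)^jt^{j(j+1)/2}\bigl(d_j+O(t)\bigr)\tau^{N-j}.
\]
At \(\tau=t^{k+1/2}\), the exponent of \(t\) in term \(j\) is \((j-k)^2/2\) plus a number independent of \(j\). For small \(t\), the polynomial therefore has sign \((-1)^k\) at this point, for \(k=0,\ldots,N\). So it has \(N\) distinct positive roots.
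\end{proof}

\begin{theorem}
\label{thm:certified}
Let \(N\ge2\) and \(r\ge2N-1\). Then
\[
\binom{r-N+1}{N}\le\nu_{\mathrm c}(N,r)\le2^N\binom{N+r}{N}.
\]
The lower bound is obtained with the standard plant with \(a=1\).
\end{theorem}
\begin{proof}
Certifiable equilibria are nondegenerate, so the upper bound follows from Theorem~\ref{thm:upper}.

\medskip
\textbf{Step 1: a map with many attracting fixed points.} Put \(r'=r-N+1\). Take \(h\) from Lemma~\ref{lem:zeros}, with length \(r'\) and \(\binom{r'}N\) nonsingular zeros. At each of these zeros \(x^*\), every leading principal minor of \(U\,Dh(x^*)\) is a nonzero polynomial in the matrix \(U\). After replacing \(h\) by \(Uh\) for a generic invertible \(U\), we may assume that all leading principal minors of \(Dh(x^*)\) are nonzero.

For each \(x^*\), choose signs \(\sigma_1,\ldots,\sigma_N\) successively so that \(-\diag(\sigma)Dh(x^*)\) has positive leading principal minors. By Lemma~\ref{lem:fisher}, we can fix one \(t>0\) such that all the matrices
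\[
M(x^*)=\diag(t\sigma_1,\ldots,t^N\sigma_N)Dh(x^*)
\]
have distinct negative eigenvalues. Define
\[
g_i(x)=x_i+t^i\bigl(h_i(x)^2-\mu^2\bigr),\qquad i\in[N].
\]
The signs depend on \(x^*\), but the map \(g\) does not. For small \(\mu>0\), the equation \(h(x)=\mu\sigma\) has a solution within \(O(\mu)\) of \(x^*\). This solution is a fixed point of \(g\), at which
\[
Dg=I+2\mu\bigl(M(x^*)+O(\mu)\bigr).
\]
Fix \(\mu\) so small that these \(\binom{r'}N\) fixed points are distinct and all satisfy \(\rho(Dg)<1\).

\medskip
\textbf{Step 2: realization near \(p=\mathbf 1\).} Substitute \(p=\mathbf 1+\delta x\) and define
\[
f_i(p)=\Bigl(\frac12-\delta t^i\mu^2\Bigr)+p_{i+1}^2\Bigl[\frac12(1+p_i-p_{i+1})^2+\delta t^ih_i(x)^2\Bigr].
\]
Append the \(N-1\) functions \(p_i-p_{i+1}\), \(i<N\), to the triangular family whose span contains the \(h_i\). The resulting space is triangular of length \(r\), and it also contains \(p_N-p_1\). For small \(\delta>0\), the map \(f\) therefore has the form~\eqref{eq:target}.

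Since \(p_{i+1}(1+p_i-p_{i+1})=1+\delta x_i+O(\delta^2)\), we have
\[
\frac{f(\mathbf 1+\delta x)-\mathbf 1}{\delta}=g(x)+O(\delta)
\]
in \(C^1\) on compact sets. For small \(\delta\), the map \(f\) thus has \(\binom{r'}N\) fixed points in \((0,\infty)^N\) with \(\rho(Df)<1\). Fix such a \(\delta\). By Lemma~\ref{lem:realization}, the same holds for the value map of a game, and Lemma~\ref{lem:values} shows that the corresponding equilibria are certifiable.
\end{proof}

\begin{remark}
As in~\cite[Assumption~2 and Theorem~1]{wang}, the norm in Definition~\ref{def:certifiable} may be chosen for each ball. The sufficient test in~\cite[Assumption~3]{wang} fixes a particular norm. We do not claim that these equilibria pass that more restrictive test.
\end{remark}

The realization lemma also shows how little can be said about the iteration when the noise rank is unrestricted.

\begin{theorem}
\label{thm:density}
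Let \(N\ge2\), let \(\Omega\subset(0,\infty)^N\) be a compact box, and let \(f\) be a smooth map from a neighborhood of \(\Omega\) into \((0,\infty)^N\). For every integer \(k\ge0\) and every \(\eps>0\), there are a rank \(r\) and weights for the standard plant with \(a=1\) such that
\[
\|\mathcal V-f\|_{C^k(\Omega)}<\eps\qquad\text{and}\qquad\mathcal T(\mathcal G)\subset\mathcal G.
\]
\end{theorem}
\begin{proof}
Choose \(0<N_i<\min_\Omega f_i\), and approximate \(\sqrt{f_i-N_i}/p_{i+1}\) in \(C^k(\Omega)\) by a polynomial \(h_i\). Then \(N_i+p_{i+1}^2h_i^2\) approximates \(f_i\). The monomials of bounded degree, listed by increasing degree, satisfy relations~\eqref{eq:triangular}, so Lemma~\ref{lem:realization} applies. Finally, \(\ell(\mathsf K(p))\ge1\) for every positive \(p\), by Lemma~\ref{lem:polynomial}.
\end{proof}

\begin{remark}
Hyperbolic attracting periodic orbits persist under \(C^1\)-small perturbations. With two players and a scalar state, policy iteration can therefore have an attracting cycle of any prescribed period, although every iterate is stabilizing. By~\cite{wang}, off-policy Q-learning with exact expectations generates the same iterates whenever its regression matrices have full column rank.
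\end{remark}

\section{Examples}
\label{sec:examples}
In this section, we give two explicit games without cross weights. In this class, a deterministic two-player game has at most three equilibria~\cite{engwerda2}.

\subsection{Five equilibria with one Brownian motion}
Let \(N=2\) and \(N_1=N_2=\eta\), and consider
\[
\dd X=\Bigl(\frac12X-u_{10}-u_{20}\Bigr)\dd s+(u_{11}+u_{21})\,\dd W,\qquad
R_{11}=\begin{bmatrix}5&2\\2&1\end{bmatrix},\quad R_{22}=\begin{bmatrix}5&-2\\-2&1\end{bmatrix}.
\]
Then \(q_1=1-4y+5y^2\) and \(q_2=1+4y+5y^2\). For \(I=\{1\}\), \(\{2\}\) and \(\{1,2\}\), the critical points of~\eqref{eq:Psi} are the roots in \((-1,1)\) of
\[
y^2-3y+1,\qquad y^2+3y+1,\qquad y\,(25y^4+38y^2-3),
\]
respectively. These polynomials have one, one and three roots in that interval, all simple. By Step~1 of the proof of Theorem~\ref{thm:players}, the game has at least five nondegenerate equilibria for all small \(\eta>0\).

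\subsection{Arbitrarily many certifiable equilibria without cross weights}
Give each player the instruments \(k=0,\ldots,M\). Each instrument reduces the drift and carries its own jump risk:
\[
\dd X=\Bigl(AX-\sum_{j,k}u_{jk}\Bigr)\dd s+\sum_{j,k}u_{jk}\,\dd\widetilde N_{jk}.
\]
Here the \(\widetilde N_{jk}\) are independent compensated Poisson processes of rate one, so the noise rank is \(N(M+1)\). Take \(N_j=\eps\), \(R_{jj}=\diag(1,\eps^{-1},\ldots,\eps^{-M})\), and
\[
2A=M+N(2\bar x-\bar x^2)-\bar x(1-\bar x),\qquad\bar x=1-\frac1{2N}.
\]

\begin{proposition}
\label{prop:example}
Let \(N\ge2\). For small \(\eps>0\), this game has at least \(\binom{M+N-1}{N-1}\) certifiable equilibria.
\end{proposition}
\begin{proof}
We have \(\ell(K)=\sum_{j,k}(2K_{jk}-K_{jk}^2)-2A\) and \(\mathsf K(p)_{jk}=p_j/(\eps^{-k}+p_j)\). Fix nonnegative integers with \(M_1+\cdots+M_N=M\), and put \(p_j=\eps^{-M_j}s_j\) and \(x_j=s_j/(1+s_j)\). Then \(K_{jk}\to1\) as \(\eps\to0\) for \(k<M_j\). Also \(K_{jk}=x_j\) for \(k=M_j\), and \(K_{jk}=O(\eps^{k-M_j})\) for \(k>M_j\). Hence \(\eps^{M_j}W_j\to x_j^2\). In the coordinates \(s\), the value map converges in \(C^1\), near \(s=(2N-1)\mathbf 1\), to
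\[
s\longmapsto\Bigl(\frac{x_j^2}{\ell_0}\Bigr)_{j\in[N]},\qquad\ell_0=M-2A+\sum_i(2x_i-x_i^2).
\]
At \(s=(2N-1)\mathbf 1\) we have \(x_j=\bar x\) and \(\ell_0=\bar x(1-\bar x)\), so this point is fixed. Since \(s_i\,\dd x_i/\dd s_i=x_i(1-x_i)\), the Jacobian there is
\[
2(1-\bar x)\bigl(I-\mathbf 1\mathbf 1^\top\bigr)=\frac1N\bigl(I-\mathbf 1\mathbf 1^\top\bigr),
\]
with spectral radius \((N-1)/N<1\). By persistence and Lemma~\ref{lem:values}, there is a certifiable equilibrium with \(p_j\sim(2N-1)\eps^{-M_j}\). Different choices of \((M_1,\ldots,M_N)\) give different equilibria.
\end{proof}

In this game, every way of dividing the burden of stabilization gives a certifiable equilibrium. With two players there are \(M+1\) of them, and a player's cost ranges over them from about \(3\) to about \(3\eps^{-M}\) when \(X(0)=1\).

\section{Conclusion}
\label{sec:conclusion}
For LQ jump-diffusion games with a scalar state, the number of nondegenerate linear feedback equilibria is at most \(2^N\binom{N+r}{N}\), where \(r\) is the rank of the control-dependent noise. This bound is asymptotically exact when either parameter is fixed and the other grows. For fixed \(N\ge2\), the maximal number of certifiable equilibria has the same order \(r^N\). A local certificate can therefore be satisfied by many equilibria of one game, and the initial policy determines which of them is learned. Our general constructions use vector inputs and weights of widely different sizes, and they describe extreme games rather than typical ones. The exact value of \(\nu(N,r)\), its growth rate when \(N\) and \(r\) are comparable, and the leading constant of \(\nu_{\mathrm c}(N,r)\) remain open.

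\end{document}
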